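# Optimality-Preserving Reward Machines Need as Much Memory as the Transition Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Le, Wagner, Witzman, Rabinovich and Ong translated ω-regular objectives into limit-average reward machines that preserve optimality without knowledge of the transition probabilities. For $n$ states, $m$ actions and a Rabin automaton with $q$ states, their machine uses $O(n^2mq)$ bits of memory. We determine how far this can be reduced. The automaton can be removed from the exponent: $O(n^2m+\log q)$ bits suffice. Our main result is that the term $n^2m$, the number of possible transitions, is unavoidable. For some co-Büchi automata of polynomial size, every optimality-preserving reward machine has $2^{\Omega(n^2m)}$ states, whatever real rewards it uses. Hence the optimal memory is $\Theta(n^2m+\log q)$ bits once $q$ exceeds a fixed polynomial in $n$ and $m$.

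## 1 Introduction

In reinforcement learning (RL), long-run tasks are often easiest to state in linear temporal logic (LTL) or by an ω-automaton, whereas most algorithms expect rewards. Alur et al. [2] asked whether such a task can be turned into a limit-average reward so that every reward-optimal policy is optimal for the task. The reward has to be designed without knowing the transition probabilities.

Le et al. [11] gave such a translation using reward machines. Their machine records which transitions it has seen in the product of the Markov decision process (MDP) and a deterministic Rabin automaton (DRA). With $n$ states, $m$ actions and $q$ automaton states, it has $2^{O(n^2mq)}$ reachable states. They list the exponential size as a limitation, and show that $q+1$ states suffice if the transitions of positive probability are known. The size matters because a learner works on the product of the MDP and the machine.

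Two parts of the exponent look wasteful. The factor $q$ makes the bound triply exponential in the length of an LTL formula. The factor $n^2m$ pays for the entire transition graph, although the machine only has to judge whether one run is accepting. We show that the first can be removed from the exponent and the second cannot.

### Contributions

1. We give an optimality-preserving translation with $O(4^{n^2m}nq^2)$ states (Theorem 2). It has the same guarantees as that of [11], and is polynomial in the DRA.

2. Our main result (Theorem 7) is a lower bound of $2^{\Omega(n^2m)}$ states for co-Büchi automata of size polynomial in $n$ and $m$. It holds for all $n\ge6$ and $m\ge2$ with $nm$ large, and assumes nothing about the reward values. In particular, no translation has size $2^{o(n^2m)}\cdot\mathrm{poly}(q)$.

3. Together these determine the optimal memory, up to a constant factor, for all $q\ge(n^2m)^6$ (Corollary 8).

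**Outline.** Section 2 fixes the setting and Section 3 gives the smaller translation. Section 4 constructs the hard instance, and Section 5 proves the lower bound. Related work is discussed in Section 6. The appendices contain all deferred proofs.

## 2 Background

An *MDP* $\mathcal M=(S,A,s_0,P)$ has finite sets of states and actions, an initial state and transition probabilities $P(s,a,s')$. We write $n=|S|$ and $m=|A|$. Triples $(s,a,s')$ are *transitions*, and those of positive probability form the *support*. Policies may be randomised and history-dependent. Logarithms are binary, and $[K]=\{1,\dots,K\}$.

**ω-Regular objectives.** A label function $\lambda:S\times A\times S\to2^{\mathcal{AP}}$ turns a run into a word, which is read by a DRA $\mathcal A$ with state set $Q$. The run is accepted if, for one of the Rabin pairs $(Q^+,Q^-)$, the automaton visits $Q^+$ infinitely often and $Q^-$ finitely often. The automaton is *co-Büchi* if it has a single pair and $Q^+=Q$. We write $\mathcal J_{\mathcal A}(\pi)$ for the probability of acceptance under $\pi$. An *instance* is a tuple $(S,A,s_0,\lambda,\mathcal A)$.

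**Reward machines.** A *reward machine* $\mathcal R$ [14, 11] has a finite state set $U$ and an initial state. Its current state and the current transition of the MDP determine its next state and a real reward. If $r_0,r_1,\dots$ are the rewards, the *gain* of $\pi$ is
$$\mathcal J_{\mathcal R}(\pi)=\liminf_{T\to\infty}\frac1T\,\mathbb E_\pi\sum_{\tau<T}r_\tau .$$
Elements of $S\times Q$ are *product states*, and elements of $S\times Q\times U$ are *configurations*. The configurations form a finite MDP with ordinary rewards.

**Definition 1.** A reward machine is *optimality preserving* [2, 11] for an instance if, for every $P$, every gain-optimal policy maximises $\mathcal J_{\mathcal A}$. It is *compatible* if, for every $P$, some gain-optimal policy does.

Gain-optimal policies exist, so optimality-preserving machines are compatible. Let $\mathrm{size}(n,m,q)$ be the least number of machine states that suffices to preserve optimality for every instance with $n$ states, $m$ actions and $|Q|\le q$.

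**Standard facts.** An *end component* is a set of states, each with a nonempty set of actions, that is closed and strongly connected under these actions. An end component of the product is *accepting* if, for some Rabin pair, it meets $S\times Q^+$ and avoids $S\times Q^-$. It is *simple* if it has one action per state.

* **(F1)** In a finite MDP, some deterministic memoryless policy is gain-optimal from all states. The same holds for reachability probabilities [13, Ch. 9], [3, Ch. 10].
* **(F2)** In a finite Markov chain with matrix $\mathbf P$ and expected rewards $r$, the gain $\Lambda$ is a limit. It satisfies $\Lambda=\mathbf P\Lambda$, and $r=\Lambda+B-\mathbf PB$ for some vector $B$ [13, Ch. 8].
* **(F3)** Under any policy, the state-action pairs that occur infinitely often almost surely form an end component [6].
* **(F4)** Every accepting end component contains a simple accepting one [11].

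## 3 Warm-Up: Removing the Automaton from the Exponent

**Theorem 2.** *Every instance has a computable optimality-preserving reward machine with rewards in $\{0,1\}$ and at most $4^{n^2m}|Q|(n|Q|+1)+1$ states.*

We record transitions of the MDP instead of the product. This change alone is not enough. The machine of [11] prescribes actions from incomplete knowledge, and forgives a deviation when a new transition appears. But a run can enter an accepting component of the product without using any new transition of the MDP. Our machine therefore cycles through hypotheses about the support, and pays only after the policy has confirmed one.

### 3.1 Components of a Hypothesis

Let $H\subseteq S\times A\times S$. An *$H$-component* is a nonempty set $C\subseteq S\times Q$ with a map $\mathrm{act}:C\to A$ such that:

* under $\mathrm{act}$ and the transitions in $H$, every state of $C$ has a successor, and $C$ is closed and strongly connected;
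* for some Rabin pair, $C$ meets $S\times Q^+$ and avoids $S\times Q^-$.

If $H$ is the support, these are the simple accepting end components. For each $H$, fix a maximal family $\mathcal C(H)$ of pairwise disjoint $H$-components, and order the states of each member. Also fix a cyclic order on all sets $H$.

### 3.2 Reward Machine and Correctness

The machine has a sink $\dagger$ and states $(p,E,H,i)$. Here $p$ follows the DRA, $E$ is the set of transitions seen, $H$ is the hypothesis, and $i\in\{0,\dots,n|Q|-1\}\cup\{\checkmark\}$. Initially $E=H=\emptyset$ and $i=0$. The reward is $1$ in states with $i=\checkmark$, and $0$ otherwise.

A step $e=(s,a,s')$ *conforms* if $(s,p)$ lies in some $(C,\mathrm{act})\in\mathcal C(H)$, $a=\mathrm{act}(s,p)$, and $E$ and $H$ contain the same transitions out of every state-action pair used by $(C,\mathrm{act})$. The update rules are:

1. If $e\notin E$, add $e$ to $E$ and set $i=0$.
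2. If $e\in E$ and the step conforms, increment $i$ provided that $i\ne\checkmark$ and $(s,p)$ is the $(i+1)$-st state of $C$. The value $|C|$ is stored as $\checkmark$.
3. If $e\in E$ and the step does not conform, move to $\dagger$ if $i=\checkmark$. Otherwise advance $H$ in the cyclic order and set $i=0$.

As in [11], the theorem follows at once from two inequalities. They are proved in Appendix A.

**Lemma 3.** *For every $P$:*

1. *every policy $\pi$ satisfies $\mathcal J_{\mathcal R}(\pi)\le\mathcal J_{\mathcal A}(\pi)$;*
2. *some policy $\sigma$ satisfies $\mathcal J_{\mathcal R}(\sigma)\ge\sup_\pi\mathcal J_{\mathcal A}(\pi)$.*

Thus approximate optimality is also preserved, with the same error. LTL formulas have doubly exponential DRAs [7], so the machine is doubly exponential in the formula.

## 4 The Hard Instance

The automaton will describe $\Theta(n^2m)$ *rooms*, and the task is to settle eventually in one of them. Inside a room, the agent repeatedly computes parities of data stored in the support. After each parity it may stay or leave.

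In some MDPs, rare hazards force an optimal agent to leave certain rooms, each at one particular exit. In another MDP there are no hazards. There a cheating agent tries to collect the full gain while leaving rooms infinitely often. A machine could try to expose it by remembering the data, the rooms already visited, or their exits. Each of these will cost $\Omega(n^2m)$ bits.

Throughout, $n\ge6$, $m\ge2$, and $nm$ exceeds a sufficiently large absolute constant.

### 4.1 Rows, Cells and Tests

The states are $s_0,\top,\bot$ and a *ring* $x_1,\dots,x_{n-3}$. The actions are $0,\dots,m-1$. In all MDPs that we consider, $\top$ and $\bot$ are absorbing, and action $0$ moves one step round the ring.

A *row* is a pair $(x,a)$ with $x$ on the ring and $a\ne0$. To *play* it is to take action $0$ until the state is $x$, and then to take $a$. The row $(x_1,1)$ is the *door*. Put
$$R=\Big\lfloor\frac{(n-3)(m-1)-1}{3}\Big\rfloor,\quad w=\Big\lfloor\frac{n-4}{2}\Big\rfloor,\quad N=Rw,\quad K=\Big\lfloor\frac N3\Big\rfloor,\quad \ell=\lceil4\log N\rceil .$$
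Then $R\ge nm/16$ and $w\ge n/7$, so $n^2m/112\le N\le n^2m/6$.

Among the rows other than the door, choose disjoint groups of $R$ *data rows*, $R$ *offer rows* and $R$ *trap rows*. Each row has $w$ *cells*, so each group has $N$ cells. If $i$ is the $p$-th cell of the row $(x,a)$, it owns the transitions
$$e(i,0)=(x,a,x_{2p}),\qquad e(i,1)=(x,a,x_{2p+1}).$$
Single out offer cells $o_1,\dots,o_K$. Among the trap cells, single out $K+\ell$ *key cells* and another $K$ *parity cells*.

Room $k\in[K]$ uses a set $Z_k$ of data rows. Let $I_k$ be the set of their cells, and put $Z_0=I_0=\emptyset$. For each $j\in\{0,1\}^\ell$ we take a vector $\theta_j\in\mathbb F_2^N$, indexed by the data cells. *Test $j$* of room $k$ is the linear form
$$\varphi_{k,j}(y)=\sum_{i\in I_k}\theta_{j,i}\,y_i\qquad(y\in\mathbb F_2^N).$$
We fix these objects according to the following lemma, which a random choice establishes (Appendix B).

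**Lemma 4.** *The sets $Z_k$ and vectors $\theta_j$ can be chosen as follows. For all $k\in[K]$ and $h\in\{0,\dots,K\}\setminus\{k\}$, and for any $N$ distinct indices $j$, the vectors $\theta_j$ restricted to $I_k\setminus I_h$ have rank at least $d:=\lfloor N/16\rfloor$.*

### 4.2 The Automaton

The label function is injective, which takes $\lceil\log(n^2m)\rceil$ propositions. The automaton therefore reads transitions. Every action is allowed in $s_0$, and $(s_0,0,x_1)$ starts the following protocol at the hub.

1. **Hub.** For $k=1,\dots,K$, play the row of $o_k$ once. If $e(o_k,1)$ occurs, enter room $k$. After $K$ failures, start again.

2. **Room $k$.** Run through the tests $j\in\{0,1\}^\ell$ cyclically. For test $j$, read the cells $i\in I_k$ in order: play the row of $i$ until $e(i,0)$ or $e(i,1)$ occurs, and call the observed bit $b_i$. Let $b=\sum_i\theta_{j,i}b_i\in\mathbb F_2$, and walk to $x_1$. This product state is the *decision point* $(k,j,b)$. Here the agent may *stay*, by taking action $0$ and starting the next test, or *leave*, by playing the door.

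3. **Leaving from $(k,j,b)$.** Claim that key cells $k,\dots,k+\ell-1$ hold the bits of $j$, and that parity cell $k$ holds $b$. To claim that cell $i$ holds $\beta$, play its row once. The claim is *refuted* if $e(i,1-\beta)$ occurs. Then return to the start of the hub.

A violation of the protocol, a refuted claim or a move to $\bot$ leads to a rejecting sink. Otherwise, a move to $\top$ leads to an accepting sink. The set $Q^-$ consists of the rejecting sink and the states of phase 3.

The automaton stores only $k$, $j$, a partial parity and its position in a list of cells. As $2^\ell<2N^4$,
$$|Q|\le3+K+2K2^\ell(N+\ell+2)\le2N^6\le(n^2m)^6 .$$

Fix a compatible reward machine $\mathcal R$. A configuration or product state is *active* if the MDP is on the ring and the automaton is in one of the three phases. A *hub configuration* is an active one in which the automaton is at the start of phase 1. The first of these, reached by $(s_0,0,x_1)$, is $c_0$. An *entry configuration* of room $k$ is an active one in which the automaton is at the start of that room.

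### 4.3 MDPs and Honest Policies

Fix *data* $y\in\mathbb F_2^N$ and a nonempty set $X\subseteq[K]$ of *offered rooms*. Both will be chosen in Section 5. For $\eta,\varepsilon\in[0,1)$ and $h\in\{0,\dots,K\}$, define $\mathcal M(\eta,\varepsilon,h)$ as follows.

* In $s_0$, action $0$ leads to $x_1$ and all other actions lead to $\bot$.
* The door leads to $\top$ with probability $\eta$, and to $x_1$ otherwise.
* A data row takes $e(i,y_i)$ for a uniformly random one of its cells $i$.
* An offer row chooses uniformly among the transition to $x_1$ and its transitions $e(o_k,1)$ with $k\in X$.
* All other rows lead to $x_1$.
* With probability $\varepsilon$, an offer row or a data row outside $Z_h$ instead moves to a uniformly random ring state.

The counterexample will be $\mathcal M^*=\mathcal M(0,0,0)$.

A path is *$h$-possible* if its transitions have positive probability in $\mathcal M(\eta,\varepsilon,h)$ for $\eta,\varepsilon>0$. This notion depends only on $y$ and $h$, and in particular not on $X$. Paths of $\mathcal M(\eta,0,0)$ are $h$-possible for every $h$, and $h$-possible paths are $0$-possible.

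A *key* is a string $t\in\{0,1\}^{K+\ell}$, with windows $t[k]=t_k\cdots t_{k+\ell-1}$. It assigns to room $k$ the *exit*
$$\big(k,\ t[k],\ \varphi_{k,t[k]}(y)\big).$$
For $g\in\{0,\dots,K\}$, the *honest policy* $\pi_{t,g}$ starts with action $0$ and obeys the protocol. It leaves at the exit of each room $k\neq g$, and stays at all other decision points. In $\top$ it follows a memoryless gain-optimal policy. We abbreviate $\pi_t=\pi_{t,0}$.

Let $\alpha$ be the optimal gain after the transition $(s_0,1,\top)$. Since $\top$ is absorbing, $\alpha$ depends only on $\mathcal R$.

**Lemma 5.**

1. *In every $\mathcal M(\eta,\varepsilon,h)$, the optimal gain from $c_0$ is at most $\alpha$.*
2. *If $\eta,\varepsilon>0$, then for every key $t$ both $\pi_t$ and $\pi_{t,h}$ have gain $\alpha$ in $\mathcal M(\eta,\varepsilon,h)$. Each is gain-optimal from every configuration that it reaches with positive probability.*

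The reason is that arbitrarily rare hazards can make any one honest policy the only optimal behaviour for the task. Compatibility forces the machine to endorse it, and we then let the hazards vanish. The proof is in Appendix B.

Since rewards are arbitrary, individual accepting runs need not earn $\alpha$. What Lemma 5 does give is that honest policies have equal gains wherever they meet. We now transfer this to $\mathcal M^*$.

An active configuration is *$t$-reachable* if a $0$-possible path following $\pi_t$ leads to it from $c_0$. The *staying chain* is the Markov chain on the active configurations of phase 2 obtained in $\mathcal M^*$ by always staying. Let $\Lambda$ be its gain, and let $\mathrm{Stay}(c')$ be the set of configurations it can reach from $c'$, including $c'$.

**Lemma 6.** *There is a real function $G$, defined on the configurations that are $t$-reachable for some $t$, with the following properties.*

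1. *$G(c_0)=\alpha$.*
2. *If $c$ is $t$-reachable, then $G(c)$ is the expectation of $G$ after one step of $\pi_t$ from $c$ in $\mathcal M^*$.*
3. *Suppose a $k$-possible path from $c_0$ follows some $\pi_{t'}$ and ends by entering room $k$ for the first time, in configuration $c'$. Suppose also that each $c''\in\mathrm{Stay}(c')$ is $t$-reachable for some $t$ such that $\pi_t$ does not leave at $c''$. Then $\Lambda=G$ on $\mathrm{Stay}(c')$.*

This is also proved in Appendix B. Part 2 lets an agent switch between honest policies without losing value. Part 3 identifies rooms in which staying actually pays that value.

## 5 Main Result

**Theorem 7.** *Let $n\ge6$ and $m\ge2$, with $nm$ sufficiently large. There is an instance with $n$ states, $m$ actions and a co-Büchi automaton with at most $(n^2m)^6$ states for which every optimality-preserving reward machine has more than $2^{n^2m/5000}$ states.*

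*More precisely, for every compatible machine with at most that many states, there are transition probabilities under which:*

1. *some policy is accepted with probability $1$;*
2. *some gain-optimal policy is accepted with probability $0$;*
3. *for every $\kappa>0$, some deterministic finite-memory policy has gain within $\kappa$ of the optimum and is accepted with probability $0$.*

**Corollary 8.** *For such $n$ and $m$, and all $q\ge(n^2m)^6$,*
$$\log\mathrm{size}(n,m,q)=\Theta(n^2m+\log q).$$

*Proof.* Given Theorems 2 and 7, it remains to show $\mathrm{size}(n,m,q)\ge q-1$. An automaton with $q$ states can accept exactly the action sequence $(0^{q-2}1)^\omega$. Let every action loop in $s_0$. By (F1), applied to $S\times U$, some gain-optimal action sequence is eventually periodic with period at most $|U|$. Hence $|U|\ge q-1$. ∎

For the rest of this section, take the instance of Section 4 and a compatible machine with $|U|\le2^{n^2m/5000}\le2^{112N/5000}$. Since $n|Q|$ is polynomial in $N$, the number of configurations satisfies
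$$\Gamma:=n|Q||U|\le2^{N/40}.\tag{1}$$
We choose first $y$, and then $X$ and a set of keys, so that no configuration reveals much about them.

### 5.1 Choosing the Data

Let $c'$ be an entry configuration of room $k$. A *staying path* from $c'$ obeys the protocol and never leaves. It *reads* $y'\in\mathbb F_2^N$ if all its transitions from data rows have the form $e(i,y'_i)$. In that case every decision point $(k,j,b)$ on it satisfies $b=\varphi_{k,j}(y')$.

Let $Y(c',c'')$ be the set of all $y'$ read by some staying path from $c'$ to $c''$. Thus $c''\in\mathrm{Stay}(c')$ if and only if $y\in Y(c',c'')$. For such a pair, call test $j$ *pinned* if there is an $h\in\{0,\dots,K\}\setminus\{k\}$ such that
$$\varphi_{k,j}(y')=\varphi_{k,j}(y)\quad\text{for all }y'\in Y(c',c'')\text{ that agree with }y\text{ on }I_h .$$

**Lemma 9.** *There is a $y$ such that fewer than $N^2$ tests are pinned at every such pair $(c',c'')$.*

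*Proof.* Fix $(c',c'',h)$, and partition $\mathbb F_2^N$ into subcubes according to the coordinates in $I_h$. Call $y$ *exposed* if it lies in $Y(c',c'')$ and this set fills at most a $2^{-d}$ fraction of the subcube of $y$. At most a $2^{-d}$ fraction of all vectors are exposed. There are at most $\Gamma^2K$ triples, and by (1),
$$\Gamma^2K2^{-d}\le2N\,2^{N/20-N/16}<1 .$$
Choose a $y$ that is exposed for no triple.

Suppose $N$ tests were pinned at $(c',c'')$ by the same $h$. By Lemma 4 they would impose at least $d$ independent affine conditions on the subcube of $y$, so $y$ would be exposed. Summing over the $K$ values of $h$ gives the bound. ∎

### 5.2 Choosing the Rooms and Keys

Fix this $y$. For $X'\subseteq[K]$ and a key $t$, call an active configuration $c$ *$(X',t)$-explained* if the following holds:

> For every $h\in\{0,\dots,K\}\setminus X'$, some $h$-possible path from $c_0$ to $c$ follows $\pi_t$ and enters only rooms in $X'$.

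This does not depend on the set $X$, which is still to be chosen. Taking $h=0$ shows that an $(X',t)$-explained configuration is $t$-reachable.

Room $k$ is *fresh* at a hub configuration $c$ if $c$ is $(X',t')$-explained for some $t'$ and some $X'\not\ni k$.

**Lemma 10.** *There are a nonempty set $X\subseteq[K]$ and a nonempty set $\mathcal K$ of keys with the following property. For a hub configuration $c$, put*
$$\mathcal K(c)=\{t\in\mathcal K: c\text{ is }(X,t)\text{-explained}\}.$$
*If $\mathcal K(c)\ne\emptyset$, there is a room $k(c)\in X$ that is fresh at $c$ and for which $t[k(c)]$ takes at least $N^2$ values as $t$ ranges over $\mathcal K(c)$.*

*Proof.* Call a hub configuration *stale* if at least $K/4$ rooms are not fresh at it. Any $X'$ that occurs in an explanation of a stale $c$ contains all those rooms. So at most a $\Gamma2^{-K/4}<1/2$ fraction of the subsets of $[K]$ occur in explanations of stale configurations. At least half of all subsets have size at least $K/2$. Choose $X$ with $|X|\ge K/2$ that occurs in no such explanation.

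Start with $\mathcal K$ the set of all keys. As long as some $\mathcal K(c)$ is nonempty and has density at most $2^{-K/8}$ in $\{0,1\}^{K+\ell}$, delete it from $\mathcal K$. Each $c$ causes at most one deletion, and $\Gamma2^{-K/8}<1$ by (1). So $\mathcal K$ remains nonempty, and at the end every nonempty $\mathcal K(c)$ has density greater than $2^{-K/8}$.

Let $\mathcal K(c)\ne\emptyset$. Call room $k$ *poor* if $t[k]$ takes fewer than $N^2\le2^{\ell/2}$ values on $\mathcal K(c)$. If $K/4$ or more rooms were poor, then at least $K/(4\ell)$ of them would be congruent modulo $\ell$. Their windows are disjoint, so the density of $\mathcal K(c)$ would be at most
$$\big(2^{-\ell/2}\big)^{K/(4\ell)}=2^{-K/8},$$
which is impossible. Thus fewer than $K/4$ rooms are poor. Also fewer than $K/4$ are not fresh, because $c$ is not stale. Since $|X|\ge K/2$, some room in $X$ is fresh and not poor. ∎

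### 5.3 A Gain-Optimal Policy That Is Almost Surely Rejected

Fix $X$, $\mathcal K$ and the rooms $k(c)$. The next lemma says that a stay of any length in room $k(c)$ can be passed off as honest behaviour on other data.

**Lemma 11.** *Let $c$ be a hub configuration with $\mathcal K(c)\ne\emptyset$. Suppose that in $\mathcal M^*$ phase 1 leads from $c$ to an entry configuration $c'$ of room $k=k(c)$.*

1. *Every $c''\in\mathrm{Stay}(c')$ is $(X,t)$-explained for some $t\in\mathcal K$ such that $\pi_t$ does not leave at $c''$.*
2. *$\Lambda=G$ on $\mathrm{Stay}(c')$.*

*Proof.* By Lemmas 9 and 10, there is a $t\in\mathcal K(c)$ such that $t[k]$ is not pinned at $(c',c'')$. Let $h\in\{0,\dots,K\}\setminus X$. Then $h\ne k$, so some staying path from $c'$ to $c''$ reads a vector $y'$ that agrees with $y$ on $I_h$ and satisfies
$$\varphi_{k,t[k]}(y')\ne\varphi_{k,t[k]}(y).$$
Agreement on $I_h$ makes this path $h$-possible. The inequality shows that the path, including its endpoint, avoids the exit that $t$ assigns to room $k$. So it follows $\pi_t$, and $\pi_t$ does not leave at $c''$. Prefix it with the path for $h$ in the $(X,t)$-explanation of $c$, followed by the path from $c$ to $c'$. This proves part 1.

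Since $k$ is fresh at $c$, some $k$-possible path from $c_0$ to $c$ follows a policy $\pi_{t'}$ and avoids room $k$. Extend it to $c'$. Part 2 now follows from part 1 and Lemma 6(3). ∎

*Proof of Theorem 7.* We work in $\mathcal M^*$. The policy that stays in the first room it enters is accepted almost surely, which gives (1). By compatibility, some gain-optimal policy is accepted almost surely, and so starts with action $0$. By Lemma 5(1), the optimal gain is therefore at most $\alpha$.

*The policy.* Given positive integers $L_1,L_2,\dots$, define a deterministic policy $\sigma$. It starts with action $0$. At each hub configuration $c$, it selects a key $t\in\mathcal K(c)$ and follows $\pi_t$ until the next hub configuration, with one exception.

If it enters room $k(c)$, it *lingers*: on the $p$-th such occasion, it follows the staying chain for $L_p$ steps. It then selects a key $t$ for the current configuration by Lemma 11(1), and follows this $\pi_t$ until the next hub configuration.

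*The invariant.* At all times, the current configuration is $(X,t)$-explained for some $t\in\mathcal K$ such that $\sigma$ takes the action of $\pi_t$. Indeed, $c_0$ is $(X,t)$-explained for every $t$. A step of $\pi_t$ in $\mathcal M^*$ preserves being $(X,t)$-explained, because it is $h$-possible for all $h$ and can enter only rooms in $X$. During and at the end of a lingering period, Lemma 11(1) applies. In particular, $\mathcal K(c)\neq\emptyset$ at every hub configuration visited, so $\sigma$ is well defined.

Let $c_0,c_1,\dots$ be the configurations visited. By the invariant and Lemma 6, $G(c_\tau)$ is a martingale, so
$$\mathbb E\,G(c_\tau)=\alpha\quad\text{for all }\tau.\tag{2}$$

*Acceptance.* Call the time before the first lingering period, or between two consecutive ones, a *gap*. From any moment in a gap, a path of bounded length and positive probability starts a new lingering period. It finishes the current room, if any, and then enters room $k(c)\in X$ from the latest hub configuration $c$. So the expected length of each gap is bounded by a constant independent of $L_1,L_2,\dots$.

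Almost surely, then, $\sigma$ lingers infinitely often and passes through phase 3 infinitely often. Hence $\mathcal J_{\mathcal A}(\sigma)=0$.

*Gain.* Let $B$ be the vector given by (F2) for the staying chain, extended by $0$ to all other configurations. Index the rewards so that $r_\tau$ is received on the step from $c_\tau$, and put
$$D_\tau=r_\tau-G(c_\tau)-B(c_\tau)+B(c_{\tau+1}).$$
These variables are uniformly bounded. At a lingering step, $G(c_\tau)=\Lambda(c_\tau)$ by Lemma 11(2), so $D_\tau$ has conditional expectation $0$ given the past.

Let $p(T)$ be the largest $p\ge0$ with $L_1+\dots+L_p\le T$. Every other step before time $T$ belongs to one of the first $p(T)+1$ gaps. Summing $\mathbb E D_\tau$, telescoping the terms in $B$, and using (2) gives
$$\Big|\mathbb E\sum_{\tau<T}r_\tau-T\alpha\Big|\le C_0\,(p(T)+1),$$
where $C_0$ does not depend on $T$ or on $L_1,L_2,\dots$.

For $L_p=p$ we have $p(T)\le\sqrt{2T}$. Then $\sigma$ has gain $\alpha$ and is gain-optimal, which proves (2) of the theorem. For constant $L_p=L$, the policy has finite memory and gain at least $\alpha-C_0/L$, which proves (3). ∎

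## 6 Related Work and Conclusion

The closest work is that of Le et al. [11], whose definitions we use. Simple accepting end components, recording observed transitions, and correctness through the two inequalities of Lemma 3 are their ideas. Cycling through hypotheses is in the spirit of identification by enumeration [8]. Candidate bottom components are also monitored along a run in statistical model checking [5].

The earlier negative results for average-reward translations exclude memoryless rewards [11] and label-reading machines chosen independently of the MDP [2]. Arguments in both papers compare gains by varying transition probabilities, as Lemma 5 does. They do not give exponential bounds for machines tailored to the state and action sets.

Discarding inputs that share a memory state with few others, as in Lemmas 9 and 10, is a familiar counting device in space lower bounds. Our cheating policy observes the machine's state, much like an adversary in white-box streaming [1]. Freshness is reminiscent of missing item finding [4]. We use no results from these works.

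Other approaches change the setting. Hahn et al. [9] let the agent resolve the nondeterminism of an automaton, and use a parameter whose correct value depends on the MDP. Kazemi et al. [10] use nondeterministic reward machines for absolute liveness objectives in weakly communicating MDPs. Wagner et al. [15] and Palasamudram et al. [12] learn the structure of the MDP from samples. Theorem 7 does not apply to these methods, and it quantifies the cost of doing without such changes.

**Conclusion.** An optimality-preserving reward machine needs only logarithmically many bits in the size of the automaton. However, already for co-Büchi automata of polynomial size, it needs, up to a constant factor, as many bits as it takes to write down the transition graph.

**Limitations.** The lower bound concerns deterministic machines that leave the action set unchanged. Its automaton grows with the MDP, and we do not determine $\mathrm{size}(n,m,q)$ for $q<(n^2m)^6$. The exactly optimal cheating policy uses unbounded memory, and its finite-memory versions are only arbitrarily close to optimal. So the theorem does not cover the weaker requirement that just the exactly optimal finite-memory policies be correct. We have not optimised the constants.

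## References

[1] M. Ajtai, V. Braverman, T. S. Jayram, S. Silwal, A. Sun, D. P. Woodruff, S. Zhou. The white-box adversarial data stream model. PODS, 2022.

[2] R. Alur, S. Bansal, O. Bastani, K. Jothimurugan. A framework for transforming specifications in reinforcement learning. *Principles of Systems Design*, 2022. arXiv:2111.00272.

[3] C. Baier, J.-P. Katoen. *Principles of Model Checking*. MIT Press, 2008.

[4] A. Chakrabarti, M. Stoeckl. Finding missing items requires strong forms of randomness. CCC, 2024.

[5] P. Daca, T. A. Henzinger, J. Křetínský, T. Petrov. Faster statistical model checking for unbounded temporal properties. TACAS, 2016.

[6] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[7] J. Esparza, J. Křetínský, S. Sickert. One theorem to rule them all: a unified translation of LTL into ω-automata. LICS, 2018.

[8] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

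[9] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, D. Wojtczak. Omega-regular objectives in model-free reinforcement learning. TACAS, 2019.

[10] M. Kazemi, M. Perez, F. Somenzi, S. Soudjani, A. Trivedi, A. Velasquez. Average reward reinforcement learning for omega-regular and mean-payoff objectives. *JAIR* 85, 2026.

[11] X.-B. Le, D. Wagner, L. Witzman, A. Rabinovich, L. Ong. Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards. NeurIPS, 2024. arXiv:2410.12175.

[12] A. Palasamudram, J. Svoboda, S. Bansal, K. Chatterjee. Reinforcement learning for reachability: guaranteeing asymptotic optimality. arXiv:2605.24740.

[13] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[14] R. Toro Icarte, T. Q. Klassen, R. Valenzano, S. A. McIlraith. Using reward machines for high-level task specification and decomposition in reinforcement learning. ICML, 2018.

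[15] D. Wagner, L. Witzman, L. Ong. Near-optimal reinforcement learning for constrained recurrence objectives. arXiv:2511.19849.

## A Supplementary Materials for Section 3

*Proof of Lemma 3.* Let $E^*$ be the support. We first show:

> $(*)$ Almost surely, if only rule 2 is applied from some time on, then the run is accepted and eventually $i=\checkmark$ for ever.

During such a tail, $E$ and $H$ are fixed. A conforming step in $E$ also lies in $H$, so the run remains in one component $(C,\mathrm{act})\in\mathcal C(H)$. By (F3), its recurring state-action pairs form an end component inside $(C,\mathrm{act})$. This end component is closed under $E^*\supseteq E$, and hence under the transitions of $H$ that $(C,\mathrm{act})$ uses. By strong connectivity it is all of $C$. So the run is accepted and the counter reaches $\checkmark$.

1\. Rule 1 is applied finitely often. Afterwards, $\checkmark$ can be left only for $\dagger$. The rewards are therefore eventually constant, and by dominated convergence $\mathcal J_{\mathcal R}(\pi)$ is the probability that they are eventually $1$. On that event only rule 2 is applied from some time on, and $(*)$ gives acceptance.

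2\. Let $C^*$ be the union of the members of $\mathcal C(E^*)$. By (F3) and (F4), almost every accepted run visits all states of some simple accepting end component. By maximality of $\mathcal C(E^*)$, this component meets $C^*$. Hence $\sup_\pi\mathcal J_{\mathcal A}(\pi)$ is at most the maximal probability of reaching $C^*$.

By (F1), some deterministic policy $\sigma$ that depends only on the product state attains this probability. We let it follow the members of $\mathcal C(E^*)$ on $C^*$.

Under $\sigma$ the machine never enters $\dagger$. Indeed, if $i=\checkmark$, then all steps since the last reset of $i$ used rule 2 with the same component $(C,\mathrm{act})$, and $\sigma$ has played $\mathrm{act}$ in every state of $C$. The current product state is in $C$, so the next step conforms too.

A run that reaches $C^*$ remains in one member of $\mathcal C(E^*)$, and almost surely takes all transitions of that member. Once this has happened and $E$ has stopped growing, every step with $H=E^*$ uses rule 2. The cyclic enumeration thus cannot pass $E^*$, so rule 3 is applied finitely often. By $(*)$, the rewards are eventually $1$. ∎

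## B Supplementary Materials for Section 4

*Proof of Lemma 4.* Choose $Z_1,\dots,Z_K$ independently and uniformly among the sets of data rows. For $k\ne h$, the size of $Z_k\setminus Z_h$ is binomial with mean at least $R/4$. By Hoeffding's inequality, it is below $R/8$ with probability at most $e^{-R/32}$. There are $K^2$ pairs $(k,h)$, and $K\le N\le4R^2$. We can therefore fix the sets so that $|I_k\setminus I_h|\ge N/8$ for all pairs.

Next choose the $\theta_j$ independently and uniformly. Let $I=I_k\setminus I_h$, so that $d\le|I|/2$. The space $\mathbb F_2^I$ has at most $2^{d|I|}$ subspaces of dimension $d$. The probability that $N$ given restricted vectors all lie in one of them is at most
$$2^{d|I|}\,2^{-(|I|-d)N}\le2^{-7N|I|/16}\le2^{-7N^2/128}.$$
There are at most $K^22^{\ell N}=2^{O(N\log N)}$ choices of $k$, $h$ and the $N$ indices. A union bound completes the proof. ∎

*Proof of Lemma 5.* Write $\mathcal W=\mathcal M(\eta,\varepsilon,h)$. Below, $\xi>0$ tends to $0$ with everything else fixed.

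1\. Let $V$ be the optimal gain from $c_0$. Modify $\mathcal W$ in $s_0$: action $1$ leads to $\top$, and action $0$ leads to $\bot$ with probability $\xi$ and to $x_1$ otherwise. Every acceptance-optimal policy now starts with action $1$. By compatibility, the optimal gain is at most $\alpha$. Hence $(1-\xi)V-O(\xi)\le\alpha$, and so $V\le\alpha$.

2\. Let $g\in\{0,h\}$ and $\pi=\pi_{t,g}$. In a room $k\ne g$, each full cycle of tests reaches the exit with positive probability. Each use of the door leads to $\top$ with probability $\eta$. So from every active product state of $\mathcal W$, the policy $\pi$ reaches $\top$ or room $g$ in finite expected time. (For $g=0$ there is no such room.)

*Adding hazards.* The *true value* $\beta_i$ of a key cell $i$ is the corresponding bit of $t$. That of parity cell $k$ is $\varphi_{k,t[k]}(y)$. Obtain $\mathcal W_\xi$ from $\mathcal W$ by three changes.

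* A trap row takes $e(i,\beta_i)$ with probability $\xi$ for each of its key and parity cells $i$. Otherwise it leads to $x_1$.
* A data row outside $Z_g$ leads to $\bot$ with probability $\xi^2$. Otherwise it behaves as before.
* In $s_0$, action $1$ leads to $\top$ with probability $1-\xi$, and to $\bot$ otherwise.

Let $f(v)$ be the probability that $\pi$ is rejected from product state $v$ in $\mathcal W_\xi$. Then $f<1$ on active states. At an exit all claims are true, so they cannot be refuted. Room $g$ has no hazards. Hence $f=O(\xi^2)$ at $c_0$ and at all decision points.

*The hazards force $\pi$.* We claim that, for small $\xi$, every action other than that of $\pi$ in an active state strictly increases the expectation of $f$. There are four cases.

* A violation of the protocol gives $f=1$.
* Leaving at a decision point that is not an exit involves a false claim. This gives rejection probability at least $(1-\eta)\xi$, which exceeds $O(\xi^2)$.
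* At the exit of room $g$ we have $f=0$. After leaving there, the run enters another room $k$ with positive probability. It then plays a hazardous row, because $Z_k\setminus Z_g\ne\emptyset$ by Lemma 4.
* Suppose the agent stays at the exit $v$ of a room $k\ne g$ and then follows $\pi$. With some probability $\rho>0$ it falls into $\bot$ before returning to $v$, and otherwise it almost surely returns to $v$. This gives $\rho+(1-\rho)f(v)>f(v)$.

Under any policy from $c_0$, the values of $f$ therefore form a bounded submartingale. Its drift at each deviation from $\pi$ in an active state is at least a fixed positive number. So almost surely there are finitely many such deviations. By (F3), the run ends in a sink of the automaton or in a recurrent class of $\pi$, and there $f$ is the indicator of rejection. The rejection probability is thus $f(c_0)$ plus the expected total drift.

Moreover $f(c_0)=O(\xi^2)<\xi$, so action $0$ is the only optimal initial action. Consequently, every acceptance-optimal policy of $\mathcal W_\xi$ almost surely agrees with $\pi$ until the automaton enters a sink.

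*Removing the hazards.* By compatibility, one such policy $\sigma_\xi$ is gain-optimal in $\mathcal W_\xi$. Comparison with the initial action $1$ shows that its gain is at least $\alpha-O(\xi)$.

Couple $\sigma_\xi$ in $\mathcal W_\xi$ with $\pi$ in $\mathcal W$. In $\mathcal W$, the expected number of times that $\pi$ plays a modified row is finite. So with probability $1-O(\xi)$, the two runs agree for ever or until both enter $\top$. In $\top$ the configurations evolve deterministically. There $\pi$ attains the largest mean reward of a reachable cycle, which bounds the limit superior of the average reward of every action sequence. By Fatou's lemma, the gain of $\sigma_\xi$ exceeds that of $\pi$ in $\mathcal W$ by at most $O(\xi)$. Letting $\xi\to0$ and using part 1, we conclude that $\pi$ has gain $\alpha$ in $\mathcal W$.

Finally, suppose $\pi$ were not gain-optimal from a configuration that it reaches along a finite path of positive probability. Switching to an optimal memoryless policy after that path would give gain greater than $\alpha$, contradicting part 1. ∎

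*Proof of Lemma 6.* For $\eta>0$, let $G_t^\eta(c)$ be the gain of $\pi_t$ from $c$ in $\mathcal M(\eta,0,0)$. Since $X\ne\emptyset$, this policy reaches $\top$ in finite expected time from every active $c$. Coupling the runs until then shows that, for every $h$,
$$\lim_{\varepsilon\to0}\big(\text{gain of }\pi_t\text{ from }c\text{ in }\mathcal M(\eta,\varepsilon,h)\big)=G_t^\eta(c).\tag{3}$$

Suppose $c$ is both $t$-reachable and $t'$-reachable. By Lemma 5(2), $\pi_t$ and $\pi_{t'}$ are both optimal from $c$ in $\mathcal M(\eta,\varepsilon,0)$ for all $\varepsilon>0$. By (3), $G_t^\eta(c)=G_{t'}^\eta(c)$. Call this common value $G^\eta(c)$.

These values are bounded and there are finitely many configurations. So $G^\eta$ converges along some sequence $\eta\to0$. Let $G$ be the limit.

1\. By Lemma 5(2) and (3), $G^\eta(c_0)=\alpha$ for all $\eta>0$.

2\. By (F2), $G_t^\eta(c)$ is the expectation of $G_t^\eta$ after one step of $\pi_t$ in $\mathcal M(\eta,0,0)$. If $c$ is $t$-reachable, so are its active successors. The only other successor is in $\top$ and has probability at most $\eta$. Now let $\eta\to0$ along the chosen sequence.

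3\. Let $\eta,\varepsilon>0$ and $\mathcal W=\mathcal M(\eta,\varepsilon,k)$. The given path makes no decision in room $k$, so both $\pi_{t'}$ and $\pi_{t',k}$ reach $c'$ in $\mathcal W$. The rows in $Z_k$ behave in $\mathcal W$ exactly as in $\mathcal M^*$. Hence $\pi_{t',k}$ reaches every $c''\in\mathrm{Stay}(c')$, and has gain $\Lambda(c'')$ from there.

By Lemma 5(2), $\Lambda(c'')$ is the optimal gain from $c''$ in $\mathcal W$. It is therefore at least the gain of every $\pi_t$ from $c''$, with equality when $c''=c'$ and $t=t'$. Choose $t$ so that $c''$ is $t$-reachable, and note that $c'$ is $t'$-reachable. Applying (3) and letting $\eta\to0$ gives
$$\Lambda\ge G\ \text{ on }\mathrm{Stay}(c'),\qquad\Lambda(c')=G(c').$$

On $\mathrm{Stay}(c')$, a step of the staying chain preserves the expectation of $\Lambda$ by (F2). It preserves that of $G$ by part 2 and the hypothesis. The nonnegative function $\Lambda-G$ vanishes at $c'$, so it vanishes at every configuration reachable from $c'$. ∎
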